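# Barriers add up: the lifetime of mode collapse in variational inference with many modes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Gaussian mixture is fitted by gradient flow on the reverse Kullback-Leibler divergence, a redundant component can shed its weight, leave its mode and recover a missed one after a long plateau. This *quasi-mode collapse* was described heuristically for two modes by Soletskyi, Gabrié and Loureiro. We ask what happens when correctly fitted modes lie between the redundant component and the missed mode. For well-separated targets with any number of modes, we prove that the plateau lasts at least $e^{2R^2\Delta_\star-O(R)}$. Here $R$ is the separation scale and $R^2\Delta_\star$ is the smallest *sum* of barrier heights along a path of modes joining the two. The exponent is sharp for generic targets. Langevin dynamics only pays for the highest barrier, so no fixed power of its relaxation time bounds the time needed by variational inference. We also show that collapse can be permanent for every target with three or more affinely independent, well-separated modes, whatever the number of components.

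## 1 Introduction

Variational inference (VI) approximates a target density $p$ by minimizing $\mathrm{KL}(q\|p)$ over a tractable family. On multi-modal targets it often misses modes that the family could represent. Soletskyi et al. (2024) studied this failure for a mixture of two Gaussians with means $\pm\mu_\star$ of norm $R$. They identified two mechanisms, the alignment of two means and the vanishing of a weight. They also observed that a component of very small weight can drift to the missed mode, and estimated the duration of this *quasi-mode collapse* as $e^{R^2}$.

With two modes, the redundant component always sits next to the missed mode. With more modes this is no longer so: one mode may be covered twice and another not at all, with correctly fitted modes in between. Does the redundant component still feel the missed mode, and how long does it take to react? Our **main findings** are:

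- The missed mode is felt through the fitted modes, which relay its pull. We determine the sign, direction and exponential size of the resulting force. They are set by a shortest path for the squared Euclidean distance (Theorem 1).
- The lifetime of quasi-mode collapse is at least exponential in the length of this path, and we identify the optimal exponent. The bound holds for the nonlinear flow, for any number of redundant components, and from a region that does not shrink with $R$ (Theorem 2).
- From three modes on, the force can have the opposite sign away from the modes. Components placed there lose all their weight in finite time, and the collapse is permanent (Theorem 3).

**Related work —** Fogliani et al. (2026) analyze annealing in the two-mode model with fixed weights, and report vanishing weights numerically. Huix et al. (2024) give guarantees for mixture VI with fixed weights. We know of no earlier rigorous estimate of the lifetime of collapse in mixture VI with trained weights and many modes.

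The closest rigorous result concerns maximum likelihood. Balanov and Bendory (2026) prove that EM with free weights converges globally on the line. For a three-component example they compute an exponentially weak instability across a single gap, and the escape time of the linearized iteration. Zhang et al. (2026) give lower bounds on the running time of gradient EM in high dimension. Zhang et al. (2019) find zero-weight regions that trap gradient descent for Bernoulli mixtures. These works do not address propagation through a sequence of fitted modes.

We borrow several tools. The gradient function of a mixture is due to Lindsay (1983), and the analysis of duplicated units to Fukumizu and Amari (2000). Controlling a cluster of components through its moments is in the spirit of Chizat (2022) and Zhou et al. (2025). Bounding the length of a trajectory by a gradient inequality is Łojasiewicz's method. Here the inequality has to hold uniformly in $R$, down to an exponentially small scale.

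## 2 Mode collapse with many modes

Let $\varphi_\mu$ be the density of $\mathcal N(\mu,I_d)$ and $\mathbb E_\mu$ the corresponding expectation. Fix distinct points $y_1,\dots,y_n\in\mathbb R^d$, positive weights $w_a^\star$ summing to one, and $K\ge n$. We consider

$$p=\sum_{a=1}^n p_a,\quad p_a=w_a^\star\varphi_{Ry_a},\qquad q_\theta=\sum_{i=1}^K w_i\varphi_{\mu_i},\qquad \mathcal L(\theta)=\mathrm{KL}(q_\theta\|p).$$

The family contains the target. We let $R\to\infty$ with everything else fixed. The constants $c,C>0$ never depend on $R$, and all statements are for $R$ large enough.

**The flow —** The *gradient function* of $q_\theta$ is

$$G(\mu)=\mathbb E_\mu\log\frac{q_\theta}{p}-\mathcal L(\theta).$$

It satisfies $\sum_i w_iG(\mu_i)=0$ and $\nabla_{\mu_i}\mathcal L=w_i\nabla G(\mu_i)$. We study

$$\dot\mu_i=-w_i\nabla G(\mu_i),\qquad \dot w_i=-\gamma_i+w_i\sum_j\gamma_j,\qquad 
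\gamma_i=\begin{cases}G(\mu_i)&\text{if } w_i>0,\\ \min(G(\mu_i),0)&\text{if } w_i=0.\end{cases}\tag{1}$$

This is the reparametrized flow of Soletskyi et al., written for $K$ components with unconstrained means. For $K=2$ and positive weights it gives their equation $\dot w_1=-(w_1^2+w_2^2)(\partial_{w_1}\mathcal L-\partial_{w_2}\mathcal L)$. A weight that reaches zero grows again whenever this lowers the loss.

In the variables $w=\tilde w/\sum_j\tilde w_j$, with $\dot{\tilde w}=-(\sum_j\tilde w_j)\gamma$, the flow is a projected dynamical system with a locally Lipschitz field. It therefore has unique absolutely continuous solutions (Dupuis and Nagurney, 1993). For almost every time,

$$\dot{\mathcal L}=-D^2,\qquad |\dot\theta|\le CD,\qquad\text{where } D^2=\sum_i\gamma_i^2+\sum_i|w_i\nabla G(\mu_i)|^2.\tag{2}$$

**Covered, crowded and missed modes —** Assign each component $i$ to a mode $\sigma(i)$. Let $I_a=\sigma^{-1}(a)$ and $W_a=\sum_{i\in I_a}w_i$. A mode is *covered* if $I_a\neq\emptyset$, *crowded* if $|I_a|\ge2$, and *missed* if $I_a=\emptyset$. Call these sets $S$, $Q$ and $M$. We assume $M\ne\emptyset$, so that $Q\neq\emptyset$.

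We number the components so that $\sigma(a)=a$ for $a\in S$. These components are called *main* and the others *spare*. We also set $\hat w_a=w_a^\star/\sum_{j\in S}w_j^\star$.

Between two modes $a$ and $b$ taken alone, $-\log p$ has a barrier of height $R^2B_{ab}+O(1)$, where $B_{ab}=|y_a-y_b|^2/8$. Define

$$\Delta(a)=\min\Big\{\sum_{k=1}^{l}B_{a_{k-1}a_k}\ :\ a_0=a,\ a_l\in M\Big\},\qquad \Delta_\star=\min_{a\in Q}\Delta(a).\tag{3}$$

The minimum is over paths of distinct modes, and $\Delta=0$ on $M$. Shortest paths are unique for Lebesgue-almost every $(y_1,\dots,y_n)$.

## 3 Dynamics near a collapsed state

### 3.1 Fixed points

**Theorem 1.** *There is a mixture $\bar q=\sum_{a\in S}\bar w_a\varphi_{\bar\mu_a}$, with $\bar\mu_a-Ry_a\to0$ and $\bar w_a\to\hat w_a$, whose gradient function $\Phi$ satisfies $\Phi(\bar\mu_a)=0$ and $\nabla\Phi(\bar\mu_a)=0$ for all $a\in S$. If the shortest path from $a\in S$ to $M$ is unique and its first hop has unit direction $\hat v$, then*

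$$\nabla^2\Phi(\bar\mu_a)=-\lambda_a\big(\hat v\hat v^\top+o(1)\big),\qquad \lambda_a=\exp\big(-R^2\Delta(a)+O(R)\big).$$

The proof is in Appendix A. Every $\theta$ with $\mu_i=\bar\mu_{\sigma(i)}$ and $W_a=\bar w_a$ is thus a fixed point with perfectly aligned means. Suppose two components of equal weight $w>0$ sit at $\bar\mu_a$. In the linearized flow their difference $\xi$ obeys $\dot\xi=-w\nabla^2\Phi(\bar\mu_a)\xi$. The fixed point is therefore unstable, at rate $w\lambda_a(1+o(1))$. The pair splits along the first hop of the path, which need not point towards the missed mode.

The mechanism is a relay. A missed mode pulls the component on a neighboring mode by about $e^{-R^2B}$. The displaced component leaves a deficit of density on its far side, which acts on the next component as a weak missed mode. The signal keeps its sign at a mode exactly when the path makes an obtuse angle there. A unique shortest path for the squared distance has only obtuse angles, so the dominant signal always destabilizes.

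### 3.2 Quasi-mode collapse

Fix $A\ge2$ and start the flow at any point with

$$|\mu_i-Ry_{\sigma(i)}|\le A\ \text{ for all } i,\qquad W_a\ge w_a^\star/A\ \text{ for all } a\in S.\tag{4}$$

Let $T$ be the first time at which $|\mu_i-Ry_{\sigma(i)}|=2\sqrt K A$ for some $i$. No missed mode is recovered before $T$.

**Theorem 2.**

*(i) For every initial condition satisfying (4), $\ T\ge\exp(2R^2\Delta_\star-CR)$.*

*(ii) Suppose the shortest path from $Q$ to $M$ is unique, and let $\hat v$ be the unit direction of its first hop. There is $\eta>0$, independent of $R$, with the following property. If initially*

$$\sum_{a\in S}\big(|\mu_a-Ry_a|+|w_a-\hat w_a|\big)\le\eta\tag{5}$$

*and every spare mean is within $\eta$ of $Ry_{\sigma(i)}+\hat v$, then $T=\exp(2R^2\Delta_\star+O(R))$.*

The proof is in Appendix B. The factor 2 comes from the identity

$$F(\theta):=\mathcal L(\theta)-\mathrm{KL}(\bar q\|p)=\mathrm{KL}(q_\theta\|\bar q)+\sum_i w_i\Phi(\mu_i).\tag{6}$$

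Let $\varepsilon\approx e^{-R^2\Delta_\star}$. Moving a weight $w$ off a crowded mode gains about $\varepsilon w$ in the second term and costs about $w^2$ in the first. The plateau therefore has a total drop of about $\varepsilon^2$. The main difficulty is that neighboring clusters interact much more strongly than $\varepsilon$. One must show that these interactions die out without pushing any component off its mode.

### 3.3 Vanishing weights

By (6), a small weight placed at $\mu$ raises the loss if $\Phi(\mu)>0$. This cannot happen for a two-mode target. In that case $\bar q$ is a single Gaussian, so $\log(\bar q/p)$ and $\Phi$ are concave, and $\Phi\le\Phi(\bar\mu_a)=0$. A third mode changes the picture.

**Theorem 3.** *Let $n\ge3$, let $y_1,\dots,y_n$ be affinely independent, and let $K\ge n$. After relabeling the modes, set $S=\{1,\dots,n-1\}$. There are a ball $Y\subset\mathbb R^d$ and $\eta>0$, both independent of $R$, with the following property. If the flow starts with (5) and with all $K-n+1$ spare means in $RY$, then the spare weights vanish after a finite time and remain zero. Moreover $q_\theta\to\bar q$, and the limiting loss is $-\log(1-w_n^\star)+o(1)$.*

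The proof is in Appendix C. The component next to the missed mode is displaced towards it, which creates an excess of density on that side. An acute angle with a third mode lets this excess dominate in a region of size $R$.

## 4 Comparison with Langevin dynamics

The law of the Langevin diffusion $dX=\nabla\log p(X)\,dt+\sqrt2\,dW$ follows the Wasserstein gradient flow of the same objective (Jordan et al., 1998). Let $B_{\max}$ be the smallest number such that the edges with $B_{ab}\le B_{\max}$ connect all the modes. The relaxation time of the diffusion is at most $CRe^{R^2B_{\max}}$.

We recall the overlap argument (Madras and Randall, 2002). Let $f_a$ and $V_a$ be the mean and variance of a test function $f$ under $\varphi_{Ry_a}$. Then

$$\mathrm{Var}_pf\le\sum_aw_a^\star V_a+\max_{a,b}(f_a-f_b)^2,\qquad (f_a-f_b)^2\int\min(\varphi_{Ry_a},\varphi_{Ry_b})\le2(V_a+V_b).$$

The overlap integral is at least $cR^{-1}e^{-R^2B_{ab}}$, and $V_a\le\mathbb E_{Ry_a}|\nabla f|^2$. Summing along a spanning tree gives the claim.

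**A chain of modes —** Take $n$ modes on a line with spacing $2R$, and $K=n$. Put two components on the first mode, none on the last, and one on each of the others. Then $B_{\max}=1/2$ and $\Delta_\star=(n-1)/2$, so

$$T_{\rm Langevin}\le CR\,e^{R^2/2},\qquad T_{\rm VI}\ge e^{(n-1)R^2-CR}.$$

No power of the first time, with an exponent independent of $n$, bounds the second. This configuration occurs with probability bounded away from zero as $R\to\infty$ even if the initial means are exact samples from $p$, with equal weights. For $n=2$ we obtain $e^{R^2}$, the exponent that Soletskyi et al. predicted for their spherical flow.

**A geometric form of the exponent —** Let $P=\{y_1,\dots,y_n\}$ and

$$V(y)=\tfrac12\,\mathrm{dist}(y,P)^2=-\lim_{R\to\infty} R^{-2}\log p(Ry).$$

Chu, Miller and Sheehy (Theorem 1.4) prove that the shortest sum of squared hops between two points of $P$ equals $4\inf\int\mathrm{dist}(y,P)\,|dy|$, where the infimum is over curves joining them. Hence

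$$2\Delta_\star=\inf_{\text{curves from }Q\text{ to }M}\int\sqrt{2V}\,|dy|.$$

Since $\sqrt{2V}=|\nabla V|$ wherever $V$ is smooth, this is the Agmon distance that governs tunneling for the Witten Laplacian (Helffer and Sjöstrand, 1985). The proofs do not use this interpretation.

## 5 Conclusion

With many modes, the lifetime of mode collapse depends on where the redundant components are. Each fitted mode between a redundant component and a missed mode weakens the signal by another exponential factor. Trained weights can therefore be far slower at repairing a collapse than the barrier heights suggest, and from three modes on they may never repair it.

Three limits of the results should be noted. Theorem 2(ii) gives the time to leave the plateau, not the time to reach the missed mode, and other initial conditions may be slower. The constants are not uniform in $n$, $K$ and $d$. Finally, Theorem 3 uses the fact that a component of zero weight stops moving under (1). We make no claim about softmax weights or preconditioned flows, for which only Theorem 1 applies unchanged.

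# Appendix

Fix $A_1=2\sqrt KA+1$. We write $\|f\|_a$ for the supremum of $|f|$ and of its derivatives up to order three on the ball $|\mu-Ry_a|\le A_1$. With $z_{aj}=R(y_a+y_j)/2$, we often use

$$\log(1+t)\le\sqrt t,\qquad \sqrt{\varphi_{Ry_a}\varphi_{Ry_j}}=e^{-R^2B_{aj}}\varphi_{z_{aj}}.\tag{7}$$

## A The collapsed state

### A.1 Construction and upper bounds

For $a\in S$ let $\ell_a(x)=\alpha_a+\beta_a\cdot(x-Ry_a)$, with $u_a:=|\alpha_a|+|\beta_a|\le1$. Set $u_j=1$ for $j\in M$. Consider

$$\tilde q=\sum_{a\in S}p_ae^{\ell_a}=\sum_{a\in S}w_a^\star e^{\alpha_a+|\beta_a|^2/2}\varphi_{\bar\mu_a},\qquad\bar\mu_a=Ry_a+\beta_a.$$

Define

$$U=\log\frac{p}{\sum_{j\in S}p_j}\ge0,\qquad\rho_j=\int_0^1\frac{p_je^{t\ell_j}}{\sum_{k\in S}p_ke^{t\ell_k}}\,dt\quad(j\in S).$$

The $\rho_j$ sum to one. Integrating the $t$-derivative of $\log\sum_{j\in S}p_je^{t\ell_j}$ gives $\log(\tilde q/p)=\sum_{j\in S}\rho_j\ell_j-U$. So for each $a\in S$,

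$$\mathbb E_\mu\log\frac{\tilde q}{p}=\ell_a(\mu)-H_a(\mu),\qquad H_a(\mu)=\mathbb E_\mu h_a,\qquad h_a=U+\sum_{j\in S\setminus a}\rho_j(\ell_a-\ell_j).\tag{8}$$

Put $\psi_j=\sqrt{p_j/p_a}$ for $j\in M$, and $\psi_j=\rho_j(|\ell_a|+|\ell_j|)$ for $j\in S\setminus a$. By (7), $U\le\sum_{j\in M}\psi_j$, and so $|h_a|\le\sum_{j\ne a}\psi_j$. Since $\min(1,t)\le t^s$,

$$\rho_j\le(p_j/p_a)^s\,e^{s(|\ell_a|+|\ell_j|)}\qquad(0\le s\le1).\tag{9}$$

Take $s=1/2$, and note that $|\ell_k(x)|\le u_k(CR+|x-z_{aj}|)$ for every $k\in S$. By (7), for $|\mu-Ry_a|\le A_1$ and derivatives of order $l\le3$,

$$|\nabla_\mu^l\varphi_\mu(x)|\,\psi_j(x)\le(u_a+u_j)\,e^{-R^2B_{aj}+CR}\,e^{C|x-z_{aj}|}\varphi_{z_{aj}}(x).\tag{10}$$

Integrating gives

$$\|H_a\|_a\le e^{CR}\sum_{j\ne a}e^{-R^2B_{aj}}(u_a+u_j).\tag{11}$$

The function (8) and its gradient vanish at $\bar\mu_a$ if and only if

$$\beta_a=\nabla H_a(\bar\mu_a),\qquad\alpha_a=H_a(\bar\mu_a)-|\nabla H_a(\bar\mu_a)|^2.\tag{12}$$

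By (11), the right-hand sides define a continuous map from the compact convex set $\{u_a\le1,\ a\in S\}$ into $\{u_a\le e^{-cR^2},\ a\in S\}$. Brouwer's theorem gives a solution, which we now fix.

Let $Z=\int\tilde q$ and $\bar q=\tilde q/Z$. Averaging (8) over the components of $\bar q$ gives $\mathrm{KL}(\bar q\|p)=-\log Z$. Hence $\Phi=\ell_a-H_a$ on all of $\mathbb R^d$, for every $a\in S$. This proves the first part of Theorem 1, and $\mathrm{KL}(\bar q\|p)\to-\log\sum_{a\in S}w_a^\star$.

By (12), $u_a\le C\|H_a\|_a$. Absorbing the terms $u_a$ on the right of (11) gives

$$u_a\le e^{CR}\max_{j\ne a}e^{-R^2B_{aj}}u_j.$$

If $u_a>0$, a maximizing $j$ has $u_j>u_a$. Following maximizers therefore leads to $M$ in at most $n$ steps, so $u_a\le e^{-R^2\Delta(a)+CR}$. Insert this in (11) and use $\Delta(a)\le B_{aj}+\Delta(j)$ to obtain

$$u_a+\|H_a\|_a+\|\Phi\|_a\le e^{-R^2\Delta(a)+CR}.\tag{13}$$

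### A.2 Sign and direction of the signal

**Lemma 1.** *Suppose the shortest path from $a\in S$ to $M$ is unique. Let $a\to b$ be its first hop and $v=(y_b-y_a)/2$. Uniformly on $|\mu-Ry_a|\le A_1$,*

$$H_a=e^{-R^2\Delta(a)+O(R)},\qquad\nabla H_a=RH_a\,(v+o(1)),\qquad\nabla^2H_a=R^2H_a\,(vv^\top+o(1)).$$

Since $\nabla^2\Phi=-\nabla^2H_a$, this completes the proof of Theorem 1.

*Proof.* We use induction on the number of hops. Let $\mathcal B$ be the ball of radius $R^{3/4}$ about $z_{ab}$. Set $h^0=U\mathbf 1_{\mathcal B}$ if $b\in M$, and $h^0=-\rho_b\ell_b\mathbf 1_{\mathcal B}$ if $b\in S$.

*The rest of $h_a$ is negligible.* The difference $|h_a-h^0|$ is at most $\psi_b\mathbf 1_{\mathcal B^c}+\sum_{j\ne a,b}\psi_j$, plus $\rho_b|\ell_a|$ when $b\in S$. Uniqueness gives $B_{aj}+\Delta(j)>\Delta(a)$ for $j\neq a,b$. By (10) and (13), each term except the first contributes at most $e^{-R^2(\Delta(a)+c)}$. The first is a Gaussian tail. Hence

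$$\|H_a-\mathbb E_\mu h^0\|_a\le e^{-R^2\Delta(a)-R^{3/2}/4}.\tag{14}$$

*The function $h^0$ is nonnegative.* This is clear if $b\in M$. Otherwise the shortest path from $b$ is also unique. Let $b\to b'$ be its first hop, $v'=(y_{b'}-y_b)/2$ and $\kappa'=H_b(\bar\mu_b)$. By induction and (12),

$$\kappa'=e^{-R^2\Delta(b)+O(R)},\qquad\beta_b=R\kappa'(v'+o(1)),\qquad\alpha_b=O(\kappa').$$

On $\mathcal B$ we have $x-Ry_b=-Rv+O(R^{3/4})$, so $\ell_b=-R^2\kappa'(v\cdot v'+o(1))$. Skipping $b$ strictly lengthens the path, that is, $B_{ab'}>B_{ab}+B_{bb'}$. This says exactly that $v\cdot v'>0$. Thus $-\ell_b\ge\kappa'$ on $\mathcal B$.

*Lower bound.* Inserting a mode between $a$ and $b$ cannot shorten the path, so $B_{aj}+B_{jb}\ge B_{ab}$ for all $j$. Equivalently, no $y_j$ is closer than $y_b$ to the midpoint of $y_a$ and $y_b$. On the unit ball about $z_{ab}$ we therefore have $p_j/p_b\le e^{CR}$ for all $j$. This gives $U\ge e^{-CR}$ there if $b\in M$, and $\rho_b\ge e^{-CR}$ if $b\in S$.

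In both cases $h^0\ge e^{-R^2\Delta(b)-CR}$ on that ball, where also $\varphi_\mu\ge e^{-R^2B_{ab}-CR}$. It follows that $\mathbb E_\mu h^0\ge e^{-R^2\Delta(a)-CR}$.

*Derivatives.* The gradient and Hessian of $\mathbb E_\mu h^0$ are $\mathbb E_\mu[(x-\mu)h^0]$ and $\mathbb E_\mu[((x-\mu)(x-\mu)^\top-I)h^0]$. Since $h^0\ge0$ and $x-\mu=Rv+O(R^{3/4})$ on $\mathcal B$, the two derivative estimates hold for $\mathbb E_\mu h^0$. By (13), (14) and the lower bound, all three estimates hold for $H_a$. ∎

## B Lifetime of the collapsed state

### B.1 Estimates uniform in $R$

Let $\Omega$ be the set where $|\mu_i-Ry_{\sigma(i)}|\le2\sqrt KA$ for all $i$ and $W_a\ge w_0$ for all $a\in S$. The constant $w_0>0$ is chosen in Lemma 3. Write $q=q_\theta$ and $\delta_i=\mu_i-\bar\mu_{\sigma(i)}$, and set

$$m=\sum_{a\in S}\Big(|W_a-\bar w_a|+\Big|\sum_{i\in I_a}w_i\delta_i\Big|\Big)+\sum_iw_i|\delta_i|^2,\qquad\Theta(\mu)=\mathbb E_\mu\log\frac q{\bar q}.$$

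Then $G=\Theta+\Phi-F$.

**Lemma 2.** *On $\Omega$, $\ cm^2\le\mathrm{KL}(q\|\bar q)\le Cm^2$, and $\|\Theta\|_a\le Cm$ for all $a\in S$.*

*Proof.* Write $q-\bar q=\sum_a\varphi_{\bar\mu_a}g_a$, where

$$g_a=\sum_{i\in I_a}w_ie^{\delta_i\cdot z-|\delta_i|^2/2}-\bar w_a,\qquad z=x-\bar\mu_a.$$

Taylor expansion in $\delta_i$ gives $|g_a|\le Cm\,e^{C|z|}$. By Cauchy-Schwarz,

$$\int\frac{(q-\bar q)^2}{\bar q}\le\sum_a\frac1{\bar w_a}\int\varphi_{\bar\mu_a}g_a^2\le Cm^2.\tag{15}$$

This bounds the KL divergence from above.

The integrals of $\varphi_{\bar\mu_a}g_a$ against $1$, $z$ and $|z|^2-d$ are $W_a-\bar w_a$, $\sum_{I_a}w_i\delta_i$ and $\sum_{I_a}w_i|\delta_i|^2$. Hence $m\le C\sum_a\int\varphi_{\bar\mu_a}|g_a|(1+|z|^2)$. For a large constant $L$, the regions $|z|>L$ contribute at most $m/2$ to the right-hand side. On the ball $|x-\bar\mu_a|\le L$, the other clusters contribute only $o(1)m$ to $q-\bar q$. Therefore

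$$\sum_a\int_{|x-\bar\mu_a|\le L}|q-\bar q|\ge cm,\tag{16}$$

and Pinsker's inequality gives the lower bound.

Finally, $|\log(q/\bar q)|\le|q-\bar q|/\sqrt{q\bar q}$ and $q\ge c\,\varphi_{\bar\mu_a}e^{-C|z|}$. So

$$\|\Theta\|_a\le C\int\sqrt{\varphi_{\bar\mu_a}}\,e^{C|z|}\,\frac{|q-\bar q|}{\sqrt{\bar q}}\le Cm,$$

by Cauchy-Schwarz and (15). ∎

The proofs of (16) and of the bound on $\Theta$ do not use $\sum_iw_i=1$.

Let $\varepsilon=e^{-R^2\Delta_\star+CR}$, with $C$ as in (13), so that $\|\Phi\|_a\le\varepsilon$ for $a\in Q$. If $a\in S\setminus Q$, then $|\delta_a|\le Cm$ and $\|\Phi\|_a=o(1)$. Since $\Phi$ vanishes to second order at each $\bar\mu_a$, identity (6) and Lemma 2 give

$$cm^2-C\varepsilon m\le F\le Cm^2+C\varepsilon m\qquad\text{on }\Omega.\tag{17}$$

In particular $F\ge-C\varepsilon^2$ on $\Omega$. If $F\ge\varepsilon^2$, then $m\ge c\varepsilon$ and $cm^2\le F\le Cm^2$.

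**Lemma 3.** *On $\Omega$ we have $\frac d{dt}\sum_i|\delta_i|^2\le o(1)$ and $F\le CD+o(1)$. If $w_0$ is small enough, a trajectory starting in (4) stays in $\Omega$ until time $T$.*

*Proof.* Let $q_a=\sum_{I_a}w_i\varphi_{\mu_i}/W_a$ and $k_a=\mathrm{KL}(q_a\|\varphi_{\bar\mu_a})$. We have

$$0\le\log\frac{q}{W_aq_a}\le\sum_{j\ne a}\sqrt{\frac{W_jq_j}{W_aq_a}},$$

and likewise for $\bar q$. Each ratio $q_j/\varphi_{\bar\mu_j}$ lies between $e^{\mp C(1+|x-\bar\mu_j|)}$. So (7) and (13) give

$$G(\mu)=\log\frac{W_a}{\bar w_a}+\mathbb E_\mu\log\frac{q_a}{\varphi_{\bar\mu_a}}-F+o(1),\tag{18}$$

where the error is $o(1)$ in the norm $\|\cdot\|_a$.

Now $\sum_{I_a}w_i\varphi_{\mu_i}\delta_i=W_aq_a\nabla\log(q_a/\varphi_{\bar\mu_a})$. Hence

$$\sum_{i\in I_a}\delta_i\cdot w_i\nabla G(\mu_i)=W_a\int q_a\Big|\nabla\log\frac{q_a}{\varphi_{\bar\mu_a}}\Big|^2+o(1)\ge2W_ak_a+o(1),$$

by the Gaussian logarithmic Sobolev inequality (Gross, 1975). This proves the first claim, and shows that $k_a\le CD+o(1)$.

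Choose $a$ with $W_a\le\bar w_a$, and average (18) over $I_a$ with weights $w_i/W_a$. Since $|G(\mu_i)|\le D$ whenever $w_i>0$, we get $-D\le k_a-F+o(1)$. This proves the second claim.

By (18) and $\sum_iw_iG(\mu_i)=0$, we have $|G(\mu_i)-\log W_{\sigma(i)}|\le C'$ for large $R$, with $C'$ independent of $w_0$. Suppose $W_a$ is the smallest cluster weight and $W_a\le2w_0$. For small $w_0$, (1) gives

$$\dot W_a\ge\log\frac1{W_a}-C'-KW_a\Big(\log\frac1{W_a}+C'\Big)>0.$$

Taking also $2w_0\le\min_aw_a^\star/A$ proves the last claim. ∎

**Lemma 4.** *On $\Omega$, if $F\ge\varepsilon^2$ then $D\ge cF^{11/12}$.*

*Proof.* Let $m_0$ be a small constant, chosen below. If $m\ge m_0$, then $c\le F\le C$ and Lemma 3 gives the claim. So assume $m\le m_0$. Set

$$\Sigma_a=(W_a-\bar w_a)G(\bar\mu_a)+\sum_{i\in I_a}w_i\big(G(\mu_i)-G(\bar\mu_a)\big).$$

By (6), $\sum_a\Sigma_a=F+\mathrm{KL}(\bar q\|q)\ge F$. We use repeatedly that $w_i|\nabla G(\mu_i)|\le D$, and that $|G(\mu_i)|\le D$ if $w_i>0$.

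If $a\notin Q$, then $\Sigma_a=(w_a-\bar w_a)G(\mu_a)+\bar w_a(G(\mu_a)-G(\bar\mu_a))$. Here $|\delta_a|\le Cm$ and $|\nabla^2G|\le Cm+o(1)$. Expanding at $\mu_a$ gives $\Sigma_a\le CmD+m^2(Cm+o(1))$.

If $a\in Q$, the derivatives of $G$ of orders one to three are $O(m)$ near $\bar\mu_a$, because $\varepsilon\le Cm$. The heaviest component of $I_a$ has weight at least $c$, so it lies within $C\sqrt m$ of $\bar\mu_a$. Hence

$$|G(\bar\mu_a)|+|\nabla G(\bar\mu_a)|\le C(D+m^{3/2}).$$

Call $i\in I_a$ *far* if $|\delta_i|>m^{1/6}$, and *near* otherwise. The far components have total weight at most $m^{2/3}$. Together with the first term of $\Sigma_a$, they contribute at most $Cm^{2/3}(D+m^{3/2})$.

For the near components, the trapezoid rule gives

$$G(\mu_i)-G(\bar\mu_a)=\tfrac12\,\delta_i\cdot\big(\nabla G(\mu_i)+\nabla G(\bar\mu_a)\big)+O(m|\delta_i|^3).$$

Also $|\sum_{\rm near}w_i\delta_i|\le m+\sum_{\rm far}w_i|\delta_i|\le2m^{5/6}$. The near components therefore contribute at most

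$$Cm^{1/6}D+Cm^{5/6}(D+m^{3/2})+Cm^{13/6}.$$

Summing over $a$,

$$cm^2\le F\le Cm^{1/6}D+m^2\big(Cm^{1/6}+o(1)\big).$$

For $m_0$ small this gives $D\ge cm^{11/6}\ge cF^{11/12}$. ∎

### B.2 Proof of Theorem 2(i)

Let $\eta_1$ be a small constant. We split $[0,T]$ into three phases, some of which may be empty.

1. While $F\ge\eta_1$, Lemma 4 gives $\dot F\le-c\eta_1^{11/6}$. This phase lasts a time bounded independently of $R$. By Lemma 3, every $|\delta_i|$ stays below $\sqrt KA+o(1)$ during it.

2. While $\varepsilon^2\le F\le\eta_1$, by (2) and Lemma 4 the length of the trajectory is at most
$$C\int D\,dt=C\int\frac{-\dot F}{D}\,dt\le C\int_0^{\eta_1}F^{-11/12}\,dF=C\eta_1^{1/12}.$$
We choose $\eta_1$ so that this is at most $1/2$.

3. Once $F\le\varepsilon^2$, the remaining dissipation in $\Omega$ is $\int D^2\,dt\le C\varepsilon^2$, by (17). By Cauchy-Schwarz, the length traveled in a time $t$ is at most $C\varepsilon\sqrt t$.

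Since $2\sqrt KA\ge\sqrt KA+2$, some mean must travel a distance at least $1$ in the third phase. Hence $T\ge c\varepsilon^{-2}$. ∎

### B.3 A comparison inequality

Put $r=\sum_{a\in S}(|w_a-\bar w_a|+|\mu_a-\bar\mu_a|)$. The total spare weight is at most $r$. Set $\bar w_i=0$ for spare $i$. For a probability vector $w^\sharp$, let $q^\sharp$ be the mixture with weights $w^\sharp$, main means $\bar\mu_a$, and the same spare means as $q$.

**Lemma 5.** *If $r$ is smaller than a suitable constant, then wherever the spare means are,*

$$\mathrm{KL}(q\|p)-\mathrm{KL}(q^\sharp\|p)\le C\big(r+|w^\sharp-\bar w|\big)D+Cr^2\max_{a\in S}\ \sup_{|\mu-\bar\mu_a|\le1}|\nabla^2G(\mu)|.$$

*Proof.* By convexity, the left-hand side is at most

$$\int(q-q^\sharp)\log\frac qp=\sum_i(w_i-w_i^\sharp)G(\mu_i)+\sum_{a\in S}w_a^\sharp\big(G(\mu_a)-G(\bar\mu_a)\big).$$

Each term of the first sum is at most $|w_i-w_i^\sharp|\,|\gamma_i|$, including when $w_i=0$. In the second sum, expand at $\mu_a$ and use $|\nabla G(\mu_a)|\le D/w_a\le CD$. ∎

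### B.4 Proof of Theorem 2(ii)

Let $a\to b$ be the first hop of the shortest path, $v=(y_b-y_a)/2$ and $\kappa=H_a(\bar\mu_a)=e^{-R^2\Delta_\star+O(R)}$. Define

$$\varepsilon_1=\kappa e^{R|v|/3},\qquad\zeta_0=\kappa e^{R|v|/2}.$$

Integrating $\nabla\log H_a$ in Lemma 1 gives $H_a(\bar\mu_a+\delta)=\kappa e^{Rv\cdot\delta+o(R)}$. By (12), $\|\ell_a\|_a\le CR\kappa$. So at $\mu=\bar\mu_a+\delta$,

$$\begin{aligned}\delta\cdot\hat v\ge\tfrac14&:\quad\Phi=-H_a(1+o(1)),\qquad\hat v\cdot\nabla\Phi=R|v|\,\Phi\,(1+o(1)),\\ \delta\cdot\hat v<\tfrac14&:\quad|\Phi|\le\varepsilon_1|\delta|^2.\end{aligned}\tag{19}$$

The second line is Taylor's formula with the Hessian bound of Lemma 1. By uniqueness and (13), $\|\Phi\|_j\le\varepsilon_1$ for every other crowded mode $j$.

*Step 1: the loss falls below the plateau.* Let $\mathcal V$ be the region where $r\le\eta_2$ and $|\delta_i-\hat v|\le1/4$ for all spare $i$, with $\eta_2$ a small constant. On $\mathcal V$ the spare weights are at most $2m$, and it follows that $cr\le m\le Cr$.

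Let $\zeta$ be the largest value of $-\Phi(\mu_i)$ over spare $i\in I_a$. By (19), $\zeta\ge\zeta_0$, and $|\Phi(\mu_i)|\le\zeta$ for every spare $i$. So (6) and Lemma 2 give

$$cr^2-\zeta r\le F\le Cr^2+\zeta r.$$

Obtain $q^\sharp$ from $\bar q$ by moving a weight $s$ from $\bar\mu_a$ to the spare mean attaining $\zeta$. Its excess loss satisfies $F^\sharp\le Cs^2-\zeta s$. For $s=\zeta/(2C)$ this reads $F^\sharp\le-2c_1\zeta^2$, with a constant $c_1>0$.

As long as $F\ge-c_1\zeta_0^2$, we have both $F-F^\sharp\ge c_1\zeta^2$ and $F-F^\sharp\ge cr^2-\zeta r$. Hence $F-F^\sharp\ge c(r^2+\zeta^2)$. Near the $\bar\mu_j$ we have $|\nabla^2G|\le Cr+o(1)$. For $\eta_2$ small, Lemma 5 then gives $D\ge c(r+\zeta)$, and so

$$D^2\ge c\,(|F|+\zeta_0^2).$$

The length of this phase is at most $C\int(|F|+\zeta_0^2)^{-1/2}dF\le C\eta+o(1)$. For $\eta$ small, the trajectory therefore stays in $\mathcal V$. The duration of the phase is at most $C\int(|F|+\zeta_0^2)^{-1}dF\le CR^2$. Thus $F\le-c_1\zeta_0^2$ at some time $t_1\le CR^2$, and at all later times.

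*Step 2: exit.* Consider times between $t_1$ and $T$. Let

$$J=\{i\in I_a:\delta_i\cdot\hat v\ge1/4\},\qquad\Lambda=-\sum_{i\in J}w_i\Phi(\mu_i)\ge0.$$

Arguing as for (17), and using (19),

$$F\ge cm^2-C\varepsilon_1m-\Lambda\ge\tfrac c2m^2-C\varepsilon_1^2-\Lambda.$$

Since $\zeta_0/\varepsilon_1\to\infty$, this gives $\Lambda\ge\frac12|F|+\frac c2m^2$. The components in $J$ have total weight at most $16m$. By (19) and Lemma 2,

$$\sqrt K\,D\ge-\sum_{i\in J}w_i\,\hat v\cdot\nabla G(\mu_i)\ge\tfrac12R|v|\Lambda-Cm^2\ge|F|.$$

Hence $\frac d{dt}|F|^{-1}\le-1/K$. As $|F|^{-1}$ stays positive,

$$T\le t_1+\frac{K}{c_1\zeta_0^2}=\exp\big(2R^2\Delta_\star+O(R)\big).$$

Part (i) gives the matching lower bound. ∎

## C Permanent collapse

### C.1 A region where $\Phi$ is positive

Label the modes so that $\{y_1,y_n\}$ is a closest pair. Since

$$(y_2-y_1)\cdot(y_n-y_1)+(y_2-y_n)\cdot(y_1-y_n)=|y_n-y_1|^2>0,$$

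we may assume that the first term is positive. Translate so that $y_1=0$. Then $y_2\cdot y_n>0$, and $y_2,\dots,y_n$ are linearly independent.

Take $M=\{n\}$. The unique shortest path from mode 1 is the direct hop, and $\Delta(j)\ge B_{1n}$ for all $j\in S$.

**Lemma 6.** *There is a closed ball $\mathcal Y$, independent of $R$ and containing no $y_j$, such that $\Phi>0$ on $R\mathcal Y$.*

*Proof.* Let $f_j(y)=\frac12|y_j|^2-y_j\cdot y$. At the point $x=Ry+z$,

$$\frac{p_j}{p_1}=\frac{w_j^\star}{w_1^\star}\,e^{-R^2f_j(y)+Ry_j\cdot z}.\tag{20}$$

For $0\le s\le1/2$ we have $p_1+p_2\ge p_1^{1-2s}p_2^{2s}$, so (7) gives $U\le(p_n/p_1)^{1/2}(p_1/p_2)^s$. By (20),

$$\mathbb E_{Ry}U\le Ce^{-R^2\Gamma(y)},\qquad\Gamma(y)=\tfrac12f_n(y)-sf_2(y)-\tfrac12\big|\tfrac12y_n-sy_2\big|^2.$$

By linear independence there is a point $y^0$ with $y_n\cdot y^0=0$, $f_2(y^0)=0$, and $f_j(y^0)>0$ for $j\ge3$. At this point

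$$\Gamma(y^0)=B_{1n}+\tfrac s2\big(y_2\cdot y_n-s|y_2|^2\big).$$

We fix $s>0$ so small that this exceeds $B_{1n}$. Using linear independence again to perturb $y^0$, we find a closed ball $\mathcal Y$ on which

$$y_n\cdot y>0,\qquad f_j(y)>0\ \ (j\ge2),\qquad\Gamma(y)>B_{1n}.$$

The first two conditions exclude every $y_j$ from $\mathcal Y$.

We now use $\Phi=\ell_1-H_1$ on $R\mathcal Y$. With $\kappa=H_1(\bar\mu_1)$, Lemma 1 and (12) give

$$\ell_1(Ry)=\tfrac12R^2\kappa\,(y_n\cdot y+o(1))\ge e^{-R^2B_{1n}-CR}.$$

In $H_1(Ry)$, the term $\mathbb E_{Ry}U$ is at most $e^{-R^2(B_{1n}+c)}$. For $j\in S\setminus1$ and a small constant $s'>0$, (20) and $f_j>0$ give $\mathbb E_{Ry}(p_j/p_1)^{2s'}\le e^{-cR^2}$. By (9), Cauchy-Schwarz and (13),

$$\mathbb E_{Ry}\,\rho_j|\ell_1-\ell_j|\le(u_1+u_j)\,e^{-cR^2}\le e^{-R^2(B_{1n}+c/2)}.$$

Thus $|H_1|=o(\ell_1)$ uniformly on $R\mathcal Y$. ∎

### C.2 Proof of Theorem 3

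Let $Y$ be the ball with the same center as $\mathcal Y$ and half its radius. Let $\mathcal V$ be the region where $r\le\eta_2$ and all spare means lie in $R\mathcal Y$, with $\eta_2$ a small constant. Write $q=q'+q''$ for the main and spare parts, and let $\omega\le r$ be the total spare weight. We establish three estimates on $\mathcal V$.

*(a) $cr^2\le F\le C(r^2+\omega R^2)$.* Apply (16) to $q'$. The spare part puts mass $o(1)\omega$ on the balls in (16), so Pinsker's inequality gives $\mathrm{KL}(q\|\bar q)\ge cr^2$. In (6), the main components contribute $o(1)r^2$, and the spare ones contribute a nonnegative amount by Lemma 6. This gives the lower bound. The upper bound follows from the convexity of $\mathrm{KL}(\cdot\|p)$, from Lemma 2 applied to $q'/(1-\omega)$, and from $\mathrm{KL}(\varphi_{\mu_i}\|p)\le CR^2$.

*(b) $D\ge c\sqrt F$.* Write $\log(q/\bar q)=\log(q'/\bar q)+\log(1+q''/q')$. The first term is controlled by Lemma 2. The second is at most $C\sum_{i\text{ spare}}\sqrt{\varphi_{\mu_i}/\varphi_{\mu_a}}$ for each $a\in S$. Since $|\mu_i-\mu_a|\ge cR$, it contributes $o(1)$ to $\|\Theta\|_a$, as in (7). Hence $|\nabla^2G|\le Cr+o(1)$ near each $\bar\mu_a$. For $\eta_2$ small, Lemma 5 with $q^\sharp=\bar q$, combined with (a), gives $F\le CrD\le C\sqrt F\,D$.

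*(c) If some spare weight is at least $R^{-4}$, then $D\ge cR^2$.* For that component, $q\ge w_i\varphi_{\mu_i}$ gives

$$G(\mu_i)\ge\log w_i+\mathrm{KL}(\varphi_{\mu_i}\|p)-\mathcal L.$$

The point $\mu_i$ is at distance at least $cR$ from every mode, so $\mathrm{KL}(\varphi_{\mu_i}\|p)\ge cR^2$. By (a), $\mathcal L\le C+C\eta_2R^2$. The claim follows for $\eta_2$ small.

Now start the flow as in Theorem 3, so that $r\le\eta+o(1)$. Until all spare weights are at most $R^{-4}$, estimates (a) and (c) bound the length of the trajectory by $CF(0)/R^2\le C\eta+o(1)$. At the end of this phase, $F\le C\eta^2+o(1)$ by (a). By (b), the remaining length is at most $C\sqrt F\le C\eta+o(1)$.

For $\eta$ small, the trajectory therefore never leaves $\mathcal V$. It has finite length, so it converges. By (b), $F\to0$, and by (a), $r\to0$. Hence $q_\theta\to\bar q$.

Finally, for each spare $i$ we have $w_i\to0$ and $G(\mu_i)\to\Phi(\mu_i(\infty))>0$, while all the $\gamma_j$ stay bounded. By (1), at all late times $\dot w_i\le-\frac12\Phi(\mu_i(\infty))$ whenever $w_i>0$. So $w_i$ reaches zero in finite time and stays there. ∎
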